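# Constant correlation is empirically distinguishable unless the innovations are Gaussian or gamma

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hennig showed that two values of a constant correlation between Gaussian observations with unknown mean and variance cannot be empirically distinguished. Here the question is settled for constantly correlated observations generated linearly from i.i.d. innovations with any given distribution of finite variance. Two correlations are empirically distinguishable if and only if this distribution is neither Gaussian nor a shifted, possibly reflected, gamma distribution. Nine observations then suffice if it has a square integrable density. Nevertheless, a consistent estimator never exists. Potential distinguishability is also determined completely, which corrects one direction of the Gaussian theorem. Further necessary and sufficient conditions are given for arbitrary dependence in a location model, and for arbitrary covariance matrices in Gaussian regression.

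## 1 Introduction

A parameter can be identifiable in the classical sense although a single sample, however large, says little about it. Hennig (2024) introduced empirical identifiability and three grades of empirical distinguishability to describe this. His central results concern Gaussian observations with unknown mean and variance and the same correlation $\rho$ between any two of them. There is no consistent estimator of $\rho$, and no event is more probable under one value of $\rho$ than under another regardless of the mean and the variance (Theorems 3.3 and 3.12 of the arXiv version).

Related impossibility results are known for exchangeable errors and spatial autoregressions, see Arnold (1979), Martellosio (2011, 2022), and Preinerstorfer and Pötscher (2017). They either assume Gaussianity or consider only invariant procedures. This leaves open whether indistinguishability is caused by the correlation structure or by the Gaussian distribution.

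It is shown here that the answer depends on the grade. Consistent estimation fails for every distribution of the innovations. Distinguishability fails exactly for the Gaussian distribution and the gamma family. For every other distribution with finite variance, a test is constructed whose power exceeds its size at all values of the nuisance parameters, although every location and scale invariant test has power equal to its size.

Section 2 introduces the model, and Section 3 contains the definitions and the main theorem. Earlier work is discussed in Section 4. Section 5 treats dependence other than constant correlation, and Section 6 gives some conclusions. The proofs are collected in the Appendix.

## 2 Constant correlation with general innovations

Throughout, $\mathbf 1$ is a vector of ones, a bar denotes the arithmetic mean of the entries of a vector, and $\mathcal L$ denotes a distribution.

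**Example 2.1.** Let $F$ be a given distribution with mean 0 and variance 1, and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$ have i.i.d. entries with distribution $F$. Model $\mathrm M(F)$ is
$$X=\mu\mathbf 1+\sigma R_\rho^{1/2}\varepsilon,\qquad R_\rho=(1-\rho)I_n+\rho\mathbf 1\mathbf 1',$$
with the symmetric square root and with unknown $\mu\in\mathbb R$, $\sigma>0$, $\rho\in[0,1)$. Every $X_i$ has mean $\mu$ and variance $\sigma^2$, and any two have correlation $\rho$. Gaussian $F$ gives Hennig's model M01. For general $F$ this is, up to parameterisation, the spatial autoregression with equal weights and an intercept.

With $r=\varepsilon-\bar\varepsilon\mathbf 1$, the model reads
$$X-\bar X\mathbf 1=\tau r,\qquad \bar X=\mu+\tau\,t(\rho)\,\bar\varepsilon,\tag{1}$$
where
$$\tau=\sigma\sqrt{1-\rho},\qquad t(\rho)=\sqrt{1+\frac{n\rho}{1-\rho}}.$$
The function $t$ is strictly increasing. Write $t_j=t(\rho_j)$.

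Model M01 can also be generated by adding an independent common random effect to i.i.d. variables. That construction gives a mixture of i.i.d. models whatever the distributions involved, so it can never be told apart from independence. The linear construction behaves differently.

By (1), the residuals alone say nothing about $\rho$ when $\tau$ is unknown. They can still help if they predict $\bar\varepsilon$, and the following lemma says when their scale-free part does so. Call $F$ **of gamma type** if
$$F=\mathcal L\big(b(G-b^{-2})\big)$$
for some real $b\ne0$, where $G$ is gamma distributed with shape $b^{-2}$ and scale 1. For $x\in\mathbb R^6$ let $\omega(x)=(x-\bar x\mathbf 1)/\|x-\bar x\mathbf 1\|$, with $\omega(x)=0$ for constant $x$.

**Lemma 2.2.** *If $E[\varepsilon_1+\dots+\varepsilon_6\mid\omega(\varepsilon_1,\dots,\varepsilon_6)]=0$ almost surely, then $F$ is Gaussian or of gamma type.*

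This is a characterisation of a classical kind and is not claimed as new, see Example 4.3. A proof that needs only the finite variance is included.

## 3 Empirical distinguishability of the correlation

A test is a measurable function $\phi$ of the observations with values in $[0,1]$.

**Definition 3.1** (following Hennig, 2024). Let $H_1,H_2$ be sets of distributions of $X$.

(a) They are **distinguishable** if there are $\phi$ and $\alpha$ with $E_P\phi\le\alpha<E_Q\phi$ for all $P\in H_1$, $Q\in H_2$.

(b) They are **gap distinguishable** if $\sup_{H_1}E\phi<\inf_{H_2}E\phi$ for some $\phi$.

(c) $H_1$ is **potentially distinguishable** from $H_2$ if $\sup_{H_1}E\phi<\sup_{H_2}E\phi$ for some $\phi$.

For values $\rho_1,\rho_2$, these terms refer to the sets $H_j$ of all distributions in $\mathrm M(F)$ with $\rho=\rho_j$. The word **empirically** is added if the property holds for some $n$. The parameter $\rho$ is **empirically identifiable** if some sequence of estimators converges to it in probability for all $(\mu,\sigma,\rho)$.

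Convergence in probability to a constant involves only the distribution at each $n$, so the samples need not be initial parts of one sequence.

Hennig uses sets, i.e., indicator functions $\phi$. All negative results below hold for all tests, and all assertions of distinguishability hold with sets whenever the observations have densities. Without densities, randomisation can be necessary. For finitely supported $F$, the probability of a set takes only finitely many values as the parameters vary. A distinguishing set would then leave a gap, which part (a) of the main theorem excludes.

**Theorem 3.2.** *Let $F$ be any distribution with mean 0 and variance 1, and let $\rho_1\ne\rho_2$ be in $[0,1)$. In model $\mathrm M(F)$:*

*(a) $\rho$ is not empirically identifiable, and $\rho_1,\rho_2$ are not empirically gap distinguishable.*

*(b) $\rho_1,\rho_2$ are empirically distinguishable if and only if $F$ is neither Gaussian nor of gamma type.*

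*(c) If $F$ is Gaussian and $\rho_1<\rho_2$, then $\rho_1$ is not potentially distinguishable from $\rho_2$ for any $n$. In all other cases it is, for every $n\ge3$.*

Both directions of (b) hold in stronger forms. Call a test **unbiased** if $E_P\phi\le\alpha\le E_Q\phi$ for some $\alpha$ and all $P\in H_1$, $Q\in H_2$.

**Theorem 3.3.** *If $F$ is Gaussian or of gamma type, then for every $n$, every unbiased test of $\rho_1$ against $\rho_2$ has constant expectation on $H_1\cup H_2$.*

**Theorem 3.4.** *Let $F$ be neither Gaussian nor of gamma type.*

*(a) For $\rho_1<\rho_2$ there are $c>0$ and $n_0$ such that for every $n\ge n_0$ some test satisfies, for all $\mu$ and $\sigma$,*
$$E_{\mu,\sigma,\rho_1}\phi\le\frac12-\frac{c}{1+\mu^2/\sigma^2},\qquad E_{\mu,\sigma,\rho_2}\phi\ge\frac12+\frac{c}{1+\mu^2/\sigma^2}.\tag{2}$$
*If $F$ has a density, $\phi$ can be chosen as the indicator of a set.*

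*(b) Let $F$ have a square integrable density, and let $n\ge9$. For $0\le\rho_0\le\bar\rho<1$ there is a single test with*
$$\operatorname{sgn}\Big(E_{\mu,\sigma,\rho}\phi-\frac12\Big)=\operatorname{sgn}(\rho-\rho_0)\qquad\text{for all }\mu,\ \sigma,\text{ and }\rho\in[0,\bar\rho].$$
*Moreover, any two values of $\rho$ are distinguished by a set at this $n$.*

The constant $c$ in (2) does not depend on $n$. Decay in $\mu$ is unavoidable: by Lemma A.4, the margin of every unbiased test is integrable in $\mu$.

The test is built as follows. Let $N=\lfloor n/9\rfloor$, and divide the first $6N$ observations into $N$ blocks of six. Let $\xi_l$ be the regression function from Lemma 2.2, evaluated at the value of $\omega$ for the $l$th block. Put
$$a=1\{\xi_1+\dots+\xi_N>0\}-P\{\xi_1+\dots+\xi_N>0\}.$$
The distribution of the $\xi_l$ involves no unknown parameter, so $a$ is a statistic. Let $\bar X_*$ and $S_*$ be the mean and standard deviation of the remaining $n_*=n-6N$ observations, with divisor $n_*$. For a reference value $\rho_0$ and a small $\eta>0$, define
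$$Y=\frac n{\sqrt N}\Big(\bar X_*-\bar X+\frac{\bar X}{t_0}\Big),\qquad \phi=\frac12+\frac a\pi\arctan\frac{\eta Y}{S_*},\tag{3}$$
with $\phi=1/2$ if $S_*=0$.

At $\rho=\rho_0$, the innovations of the first $6N$ observations cancel from $Y$. At any other $\rho$, their sum enters $Y$ with the sign of $\rho-\rho_0$, and $a$ is positively correlated with this sum.

**Remark 3.5.** Theorem 3.12 of Hennig (2024) asserts that, for Gaussian $F$, potential distinguishability fails in both directions. This is correct only for $\rho_1<\rho_2$. For $\rho_1>\rho_2$ and $n\ge2$, take $A=\{|\bar X|\le\|X-\bar X\mathbf 1\|\}$. Since $\bar\varepsilon$ is Gaussian and independent of $r$, the probability of $A$ is largest at $\mu=0$. Hence
$$\sup_{H_1}P(A)=P\{t_1|\bar\varepsilon|\le\|r\|\}<P\{t_2|\bar\varepsilon|\le\|r\|\}=\sup_{H_2}P(A).$$
His assertion about ordinary distinguishability is confirmed by Theorem 3.3.

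## 4 Related results in the literature

**Example 4.1.** Martellosio (2011) studies spatial regression models with equal weights. For elliptical errors, he shows that every invariant test of spatial dependence has power equal to its size. For Gaussian errors, he shows that any test whose power somewhere exceeds its size is biased. The Gaussian case of Theorem 3.3 is thus essentially due to him and to Hennig (2024). Martellosio (2022) shows under weak distributional assumptions that the dependence parameter cannot be identified from invariant statistics. For the model with an intercept, Theorem 3.2(b) determines exactly when these limitations extend to all unbiased tests.

**Example 4.2.** Preinerstorfer and Pötscher (2017, Section 2.3) treat general covariance models in regression. They show that invariant tests are powerless when the covariance matrices of the residuals are proportional. This is the condition in Theorem 5.2(a) below, which adds only a standard averaging argument. Chen (2026) shows that quadratic statistics whose expectations are free of the regression coefficients recover, in addition, the covariance between residuals and fitted values. Theorem 5.2(b) is a counterpart for bounded tests with unknown scale. Its exceptional matrices are of the form used by Rao (1967) to describe equality of least squares estimators.

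**Example 4.3.** Kagan, Linnik and Rao (1965) proved the following result, which is used below. If $n\ge3$ and $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with mean zero and $E[\bar\varepsilon\mid r]=0$, then they are Gaussian. Bondesson (1973) characterised the Gaussian and translated gamma distributions by an optimality property of the sample mean; see also Bondesson (1974) on constant regression. Lemma 2.2 belongs to this line of work. Such results supply a statistic that is correlated with $\bar\varepsilon$. The additional task here is to obtain a bounded test that works for all $\mu$ and $\sigma$ simultaneously.

**Example 4.4.** Pomatto, Strack and Tamuz (2020) show that two random variables with different means become stochastically ordered after suitable independent noise is added. This idea underlies the arctangent in (3), and Lemma A.5 is a quantitative version for Cauchy noise. In $\mathrm M(F)$ the scale of the noise has to be estimated, so the event that the estimate is too small must also be controlled, uniformly in $\mu$.

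## 5 Distinguishing other dependence structures

If only the location is unknown, no assumption on the form of the dependence is needed. Let $e_1,e_2$ be arbitrary random vectors in $\mathbb R^n$ with finite second moments, shifted so that $E\bar e_j=0$. Let
$$H_j=\{\mathcal L(\mu\mathbf 1+e_j):\mu\in\mathbb R\},\qquad p_j(z)=E[\bar e_j\mid e_j-\bar e_j\mathbf 1=z].$$
Then $\bar X-p_j(X-\bar X\mathbf 1)$ is the Pitman estimator of $\mu$ under $H_j$, i.e., the best equivariant estimator for squared error.

**Theorem 5.1.** *(a) $H_1,H_2$ are gap distinguishable if and only if the residual vectors $e_j-\bar e_j\mathbf 1$ have different distributions.*

*(b) If these distributions agree, then $H_1,H_2$ are distinguishable if and only if the two Pitman estimators differ with positive probability.*

Suppose that $\tau$ is known in (1). Theorem 5.1 and the result of Kagan, Linnik and Rao then show that, for every $n\ge3$, two correlations are distinguishable exactly if $F$ is not Gaussian. The gamma exception in Theorem 3.2 is therefore caused by the unknown scale.

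In the Gaussian case, all three grades can be determined with unknown scale and arbitrary regressors. Let $Z$ be an $n\times k$ matrix of rank $k$, $1\le k<n$, and let $K$ be an $(n-k)\times n$ matrix of full rank with $KZ=0$. For positive definite $\Sigma_1,\Sigma_2$ let
$$H_j=\{\mathcal N_n(Z\beta,\tau^2\Sigma_j):\beta\in\mathbb R^k,\ \tau>0\}.$$

**Theorem 5.2.** *(a) Gap distinguishability fails if and only if $K\Sigma_2K'=cK\Sigma_1K'$ for some $c>0$.*

*(b) Distinguishability fails if and only if*
$$\Sigma_2=c\Sigma_1+Z\Gamma Z'\quad\text{for some }c>0\text{ and some symmetric }\Gamma.\tag{4}$$
*In that case every unbiased test has constant expectation on $H_1\cup H_2$.*

*(c) Potential distinguishability of $H_1$ from $H_2$ fails if and only if (4) holds with positive semidefinite $\Gamma$.*

**Example 5.3.** Let $Z=\mathbf 1$ and $\Sigma_1=I_n$, and let $\Sigma_2$ be a correlation matrix. The condition in (a) means that $\Sigma_2=cI_n+\mathbf 1v'+v\mathbf 1'$ for some vector $v$, and the unit diagonal forces $v$ to be constant. Constant correlation is thus the only Gaussian correlation structure that cannot be distinguished from independence.

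With unequal variances, (a) and (b) differ. For $n=2$ and $Z=\mathbf 1$, the matrices $\operatorname{diag}(1,2)$ and $\operatorname{diag}(2,1)$ are distinguishable but not gap distinguishable.

## 6 Conclusion

The grades of distinguishability respond to different features of the model. Consistent estimation and gap distinguishability of a constant correlation are prevented by the correlation structure together with the unknown mean and variance. Ordinary distinguishability fails only for Gaussian and gamma innovations. Potential distinguishability fails only for Gaussian innovations, and only in one direction.

The positive results give no general-purpose check of independence, because $F$ is assumed known and the margin vanishes as $|\mu|/\sigma\to\infty$. The sample size nine is not claimed to be minimal. Whether a single sample size works for all non-exceptional $F$, without a condition on the density, is not settled here.

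## Appendix: Proofs

### Auxiliary lemmas

The first lemma removes randomisation. It uses Lyapunov's theorem in the form of Dvoretzky, Wald and Wolfowitz (1951): for an atomless measure $\nu$, finitely many integrable functions $g_i$, and a test $\phi$, there is a set $A$ with $\int_Ag_i\,d\nu=\int\phi g_i\,d\nu$ for all $i$.

**Lemma A.1.** *Let $\theta$ range over finitely many copies of a Euclidean space. Let $P_\theta$ have densities $q_\theta$ with respect to an atomless $\sigma$-finite measure $\nu$, with $\theta\mapsto q_\theta$ continuous in $L^1(\nu)$. Let $v(\theta)>0$ be continuous. Suppose that, up to a null set, the sample space is partitioned into $C_1,C_2,\dots$ such that $P_\theta(C_l)=o(v(\theta))$ as $\|\theta\|\to\infty$, for each $l$. Then for every test $\phi$ there is a set $A$ with $|P_\theta(A)-E_\theta\phi|\le v(\theta)$ for all $\theta$.*

*Proof.* The map $\theta\mapsto1_{C_l}q_\theta/v(\theta)$ is continuous into $L^1(\nu)$ and vanishes at infinity. Its range therefore has a finite $2^{-l}$-net. Choose $A_l\subseteq C_l$ such that $1_{A_l}-\phi1_{C_l}$ integrates to zero against each member of the net. This difference is bounded by 1, so
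$$|P_\theta(A_l)-E_\theta[\phi1_{C_l}]|\le2^{-l}v(\theta).$$
Take $A=\bigcup_lA_l$. ∎

The next three lemmas concern hypotheses of the form
$$H_j=\{\mathcal L(\tau r,\ \beta+\tau u_j):\beta\in\mathbb R^k,\ \tau>0\},\qquad j=1,2,\tag{5}$$
where $(r,u_1,u_2)$ has finite second moments and $Eu_j=0$. By (1), model $\mathrm M(F)$ has this form with $k=1$, $\beta=\mu$ and $u_j=t_j\bar\varepsilon$. Any two joint distributions whose first components have the same marginal can be realised with a common $r$, by drawing $u_1,u_2$ conditionally on it.

Lemma A.2 is the usual diffuse prior argument. Lemma A.3 uses separation from a convex hull, in the spirit of Kraft (1955).

**Lemma A.2.** *Let $B\sim\mathcal N_k(0,T^2I_k)$ be independent of $(r,u_1,u_2)$. For every test,*
$$|E\phi(r,B+u_1)-E\phi(r,B+u_2)|\le E\|u_1-u_2\|/T.$$
*In particular, $H_1,H_2$ are not gap distinguishable, even if $\tau=1$ is known.*

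*Proof.* Condition on $(r,u_1,u_2)$. The total variation distance between $\mathcal N_k(u_1,T^2I_k)$ and $\mathcal N_k(u_2,T^2I_k)$ is at most $\|u_1-u_2\|/T$. A gap would survive averaging over $B$, which is impossible for large $T$. ∎

**Lemma A.3.** *Let $P\{r\ne0\}>0$. Then $H_1$ fails to be potentially distinguishable from $H_2$ if and only if there is a random vector $M$, independent of $(r,u_1)$, with*
$$\mathcal L(r,M+u_1)=\mathcal L(r,u_2).\tag{6}$$
*Such an $M$ has mean zero and finite second moments. If both $(r,u_j)$ have Lebesgue densities, potential distinguishability by a test implies potential distinguishability by a set.*

*Proof.* Under (6), every member of $H_2$ is a mixture of members of $H_1$. Thus $\sup_{H_2}E\phi\le\sup_{H_1}E\phi$ for all tests.

Conversely, suppose that this inequality holds for all tests. Then no bounded continuous function strictly separates $\mathcal L(r,u_2)$ from $H_1$. By the Hahn–Banach theorem, $\mathcal L(r,u_2)$ lies in the weak closure of the convex hull of $H_1$. So there are $(S_l,M_l)$, independent of $(r,u_1)$ and with $S_l>0$, such that
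$$(S_lr,\ M_l+S_lu_1)\to(r,u_2)\quad\text{in distribution}.$$
Choose $c>0$ with $P\{\|r\|>c\}>0$. The inequality
$$P\{S_l>x\}\,P\{\|r\|>c\}\le P\{\|S_lr\|>cx\}$$
shows that $(S_l)$ is tight, and then $(M_l)$ is tight as well. A subsequential limit $(S,M)$, taken independent of $(r,u_1)$, satisfies $\mathcal L(Sr,M+Su_1)=\mathcal L(r,u_2)$. The first two moments of $\|r\|$ give $ES=ES^2=1$, so $S=1$. This proves (6). The moment assertions follow from $M=(M+u_1)-u_1$.

For the last assertion, use Lemma A.1 with $\theta=(j,\beta,\log\tau)$, a small constant $v$, and sets $C_l$ that are relatively compact in $\{(z,x):z\ne0\}$. The probability of $C_l$ tends to zero as $|\log\tau|\to\infty$, uniformly in $\beta$. It also tends to zero as $\|\beta\|\to\infty$ with $\log\tau$ bounded. ∎

**Lemma A.4.** *Let $k=1$, let $\psi$ be measurable with $|\psi|\le1$, and put $f_j(\mu,\tau)=E\psi(\tau r,\mu+\tau u_j)$. There are functions $A_T$, $T>0$, which do not depend on $\tau$ and satisfy $|A_T|\le2$, with the following property. For every $\tau$ such that $f_1(\cdot,\tau)\le0\le f_2(\cdot,\tau)$, as $T\to\infty$,*
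$$EA_T(\tau r)\to0,\qquad \tau E[(u_2-u_1)A_T(\tau r)]\to\int(f_2-f_1)(\mu,\tau)\,d\mu<\infty.\tag{7}$$

*Proof.* Let $w_T(x)=\exp(-x^2/T^2)$ and
$$A_T(z)=-\int\psi(z,x)\,w_T'(x)\,dx.$$
Then $|A_T|\le\|w_T'\|_1=2$, and both $\|w_T'\|_\infty$ and $\|w_T''\|_1$ are $O(1/T)$. For integrable $w$, Fubini's theorem gives
$$\int w(\mu)f_j(\mu,\tau)\,d\mu=E\int\psi(\tau r,x)\,w(x-\tau u_j)\,dx.$$
Apply this to $w_T$ and to $w_T'$, using
$$\|w_T(\cdot-y)-w_T+yw_T'\|_1\le\tfrac12y^2\|w_T''\|_1,\qquad\|w_T'(\cdot-y)-w_T'\|_1\le|y|\,\|w_T''\|_1.$$
The result is
$$\int w_T\,(f_2-f_1)\,d\mu=\tau E[(u_2-u_1)A_T(\tau r)]+O(1/T),$$
$$-\int w_T'\,f_1\,d\mu=EA_T(\tau r)+O(1/T).$$
In the first identity, the left side increases to $\int(f_2-f_1)\,d\mu$ by monotone convergence, and the right side stays bounded. This proves the second part of (7). As $|f_1|\le f_2-f_1$, the function $f_1(\cdot,\tau)$ is integrable. The left side of the second identity is therefore $O(1/T)$, which proves the first part. ∎

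**Lemma A.5.** *Let $a,U$ be random variables with $|a|\le1$, $Ea=0$, $EU^2<\infty$ and $E[aU]\ge m>0$. Put*
$$g_h(y)=E\Big[a\arctan\frac{y+U}h\Big],\qquad h_0=\frac{30\,EU^2}m.$$
*There is $C_0$, depending only on $m$ and $EU^2$, such that for all real $y$,*
$$g_h(y)\ge\frac m2\,\frac h{h^2+y^2}\quad\text{if }h\ge h_0,\qquad|g_h(y)|\le\frac{C_0}{1+y^2}\quad\text{if }0<h<h_0.$$

*Proof.* For all real $x,v$,
$$\Big|\arctan(x+v)-\arctan x-\frac v{1+x^2}\Big|\le\frac{15v^2}{1+x^2}.$$
To see this, first let $|v|\le\frac12\sqrt{1+x^2}$. Then $1+z^2\ge(1+x^2)/4$ for $z$ between $x$ and $x+v$, and Taylor's theorem applies with $|\arctan''z|\le1/(1+z^2)$. For larger $|v|$, the left side is at most $\pi+|v|/(1+x^2)\le(4\pi+2)v^2/(1+x^2)$.

Take $x=y/h$ and $v=U/h$. Since $Ea=0$,
$$\Big|g_h(y)-\frac{h\,E[aU]}{h^2+y^2}\Big|\le\frac{15\,EU^2}{h^2+y^2}.$$
This gives the first claim. For $h<h_0$ and $y\ne0$ it gives $|g_h(y)|\le(h_0\sqrt{EU^2}+15EU^2)/y^2$. Together with $|g_h|\le\pi/2$, this proves the second claim. ∎

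### Proof of Lemma 2.2

By assumption, $E[(\varepsilon_1+\dots+\varepsilon_6)\Psi]=0$ for every bounded function $\Psi$ of $\varepsilon_1,\dots,\varepsilon_6$ that is invariant under common shifts and positive rescaling. Throughout, $0^\zeta=0$ for all complex $\zeta$.

One elementary fact is used twice. If $f$ is continuous near 0 and $f(v_1)+f(v_2)+f(v_3)=0$ for all small $v_j$ with sum zero, then $f$ is locally additive, and hence linear near 0.

Define
$$q_0(y)=E|\varepsilon_1-\varepsilon_2|^{iy},\qquad q_1(y)=E[(\varepsilon_1+\varepsilon_2)|\varepsilon_1-\varepsilon_2|^{iy}].$$
Both are continuous, and $q_0(0)=P\{\varepsilon_1\ne\varepsilon_2\}>0$. Taking $\Psi=\prod_{l=1}^3|\varepsilon_{2l-1}-\varepsilon_{2l}|^{iy_l}$ with small $y_l$ of sum zero gives $\sum_lq_1(y_l)/q_0(y_l)=0$. So $q_1(y)/q_0(y)=iby$ near 0. The constant $b$ is real, because changing the sign of $y$ conjugates the ratio.

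Let $z$ be the residual vector of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$. It lies in the plane $\Pi\subset\mathbb R^3$ orthogonal to $\mathbf 1$. Let $D=\varepsilon_1+\varepsilon_2+\varepsilon_3$. For a bounded measurable $\Phi$ on the unit circle of $\Pi$, take
$$\Psi=\Phi(z/\|z\|)\,\|z\|^{iy}\,|\varepsilon_4-\varepsilon_5|^{-iy},$$
read as zero at $z=0$. Since $E\varepsilon_6=0$, division by $q_0(-y)$ yields
$$E\big[(D-b\zeta)\,\Phi(z/\|z\|)\,\|z\|^\zeta\big]=0\tag{8}$$
for $\zeta=iy$ with small real $y$. By the finite variance, the left side is continuous on $0\le\operatorname{Re}\zeta\le1$ and holomorphic inside. It vanishes on a boundary interval, so it vanishes identically by the reflection principle. Thus (8) holds for all $\zeta=iy$.

Let $g$ be smooth with compact support in $\Pi\setminus\{0\}$. Fourier inversion in $\log\|z\|$ gives
$$g(z)=\int\Phi_y(z/\|z\|)\,\|z\|^{iy}\,dy,$$
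where $\|\Phi_y\|_\infty$ decreases rapidly in $y$. Integrating (8) therefore gives
$$E[Dg(z)]=b\,E[z\cdot\nabla g(z)].$$
Apply this to $g(z)=(e^{iv\cdot z}-1)\chi(T^{-1}\log\|z\|)$, where $v\in\Pi$ and $\chi$ is smooth and compactly supported with $\chi(0)=1$. Letting $T\to\infty$, dominated convergence and $ED=0$ yield
$$E[De^{iv\cdot z}]=ib\,E[(v\cdot z)e^{iv\cdot z}].$$
Here $v\cdot z=\sum_jv_j\varepsilon_j$. If $\varphi$ is the characteristic function of $F$, it follows that
$$\sum_{j=1}^3(1-ibv_j)\frac{\varphi'(v_j)}{\varphi(v_j)}=0$$
for all small $v\in\Pi$. As $\varphi''(0)=-1$, the elementary fact gives $\varphi'(x)/\varphi(x)=-x/(1-ibx)$ near 0.

Hence, near 0, $\varphi(x)=e^{-x^2/2}$ if $b=0$, and $\varphi(x)=e^{-ix/b}(1-ibx)^{-1/b^2}$ otherwise. So $F$ has all the moments of the Gaussian distribution or of a distribution of gamma type. These distributions are determined by their moments. ∎

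### Proof of Theorem 3.2

(a) Lemma A.2 excludes a gap. Moreover,
$$E|u_j|\le t_j/\sqrt n\le(1-\rho_j)^{-1/2},$$
so one value of $T$ makes the bound of that lemma at most $1/2$ for all $n$.

Suppose there is a consistent estimator, and let $\phi_n$ indicate that it is closer to $\rho_2$ than to $\rho_1$. Take $\sigma_j=(1-\rho_j)^{-1/2}$, so that $\tau=1$. For every $\mu$, the expectation of $\phi_n$ tends to 0 under $(\mu,\sigma_1,\rho_1)$ and to 1 under $(\mu,\sigma_2,\rho_2)$. By dominated convergence, the same holds after averaging over $\mu\sim\mathcal N(0,T^2)$. This contradicts the bound.

(b) This follows from Theorems 3.3 and 3.4(a), proved below. Replacing $\phi$ by $1-\phi$ in (2) covers $\rho_1>\rho_2$.

(c) If $F$ is Gaussian and $\rho_1<\rho_2$, then (6) holds with $M\sim\mathcal N(0,(t_2^2-t_1^2)/n)$. For every $n$, the members of $H_2$ are then mixtures of those of $H_1$, which excludes potential distinguishability.

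Conversely, let potential distinguishability fail at some $n\ge3$. Lemma A.3 gives (6). Taking conditional expectations given $r$ yields $t_1E[\bar\varepsilon\mid r]=t_2E[\bar\varepsilon\mid r]$. So $E[\bar\varepsilon\mid r]=0$, and $F$ is Gaussian by Kagan, Linnik and Rao (1965). Comparing variances in (6) gives $t_1\le t_2$, hence $\rho_1<\rho_2$. ∎

### Proof of Theorem 3.3

Let $\phi$ be unbiased, and apply Lemma A.4 to $\psi=\phi-\alpha$. It suffices to show that, for every $\tau>0$,
$$E[\bar\varepsilon A_T(\tau r)]\to0\qquad(T\to\infty).\tag{9}$$
Indeed, (7) then gives $\int(f_2-f_1)\,d\mu=0$. The $f_j$ are continuous in $\mu$ because $F$ has a density, and $f_1\le0\le f_2$. So both vanish identically.

For Gaussian $F$, the expectation in (9) is zero by independence of $\bar\varepsilon$ and $r$.

For $F$ of gamma type, write $\varepsilon_i=b(G_i-\kappa)$ with $\kappa=b^{-2}$. Let $q_\tau$ be the density of $\tau(G_1,\dots,G_n)$, and define
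$$J_T(\tau)=EA_T(\tau r)=\int A_T\big(b(x-\bar x\mathbf 1)\big)\,q_\tau(x)\,dx.$$
The $q_\tau$ form an exponential family on $(0,\infty)^n$, so differentiation under the integral is allowed. Since $\partial_\tau\log q_\tau(x)=\tau^{-1}(\sum_ix_i/\tau-n\kappa)$,
$$J_T'(\tau)=\frac n{b\tau}E[\bar\varepsilon A_T(\tau r)],\qquad|J_T''(\tau)|\le2\int|\partial_\tau^2q_\tau|\,dx=\frac C{\tau^2},$$
where $C$ does not depend on $T$.

By (7), $J_T(\tau)\to0$ for every $\tau>0$. For $h>0$, Taylor's theorem gives
$$|J_T'(\tau)|\le\frac{|J_T(\tau+h)-J_T(\tau)|}h+\frac{Ch}{2\tau^2}.$$
Letting first $T\to\infty$ and then $h\to0$ proves (9). ∎

### Proof of Theorem 3.4

Let $n\ge9$ and consider the test (3). Note that $n\le18N$ and $n_*\ge n/3\ge3$.

*Step 1: representation.* Put
$$U=\frac1{\sqrt N}\sum_{i\le6N}\varepsilon_i,\qquad W=\frac1{\sqrt{n_*}}\sum_{i>6N}\varepsilon_i,\qquad s=\frac{S_*}\tau.$$
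By (1), $X_i-\tau\varepsilon_i$ does not depend on $i$. Hence $a$ is a function of the first $6N$ innovations, and $s$ is the standard deviation of the others. In particular, $(a,U)$ is independent of $(s,W)$. Also by (1),
$$Y=\tau(\delta+V+\lambda U),$$
where
$$\lambda=\frac{t(\rho)}{t_0}-1,\qquad\delta=\frac{n\mu}{\sqrt N\,\tau t_0},\qquad V=\Big(\frac n{n_*}+\lambda\Big)\sqrt{\frac{n_*}N}\;W.$$
The sign of $\lambda$ is that of $\rho-\rho_0$. If $\lambda=0$, independence and $Ea=0$ give $E\phi=1/2$.

The $\xi_l$ are i.i.d. with mean zero and finite variance. This variance is positive by Lemma 2.2. Conditioning on the values of $\omega$ in the $N$ blocks gives
$$E[aU]=E\max\Big\{0,\ N^{-1/2}\sum_{l=1}^N\xi_l\Big\}.$$
This is positive for every $N$, and it has a positive limit by the central limit theorem and uniform integrability. It is therefore at least some $m>0$ that depends only on $F$. As $EU^2=6$, Lemma A.5 applies with $h_0$ and $C_0$ independent of $n$.

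For $\lambda\ne0$, conditioning on $(s,W)$ gives
$$\pi\operatorname{sgn}(\lambda)\Big(E\phi-\frac12\Big)=E\big[1\{s>0\}\,g_h(y)\big],\qquad h=\frac s{\eta|\lambda|},\quad y=\frac{\delta+V}\lambda.\tag{10}$$

*Step 2: a bound uniform in $\delta$.* Fix $L\ge1$ and let $0<|\lambda|\le L$. In this step, constants depend only on $F$ and $L$. Note that $|V|\le\sqrt{18}\,(3+L)|W|$.

For each $n$ one has $P\{s>0\}>0$, and $s\to1$ in probability as $n\to\infty$. So there are $c_0\in(0,1/2]$ and $p>0$ with $P\{s\ge c_0\}\ge2p$ for all $n\ge9$. Since $E(s^2+W^2)\le2$, the event
$$\mathcal G=\{s\ge c_0,\ s^2+W^2\le2/p\}$$
has probability at least $p$.

Let $\eta\le\eta_0=\min\{1,c_0/(h_0L)\}$. Then $h\ge h_0$ on $\mathcal G$. By Lemma A.5, $g_h(y)$ is positive whenever $h\ge h_0$, and on $\mathcal G$,
$$g_h(y)\ge\frac m2\,\frac{\eta|\lambda|s}{s^2+\eta^2(\delta+V)^2}\ge\frac{c'\eta|\lambda|}{1+\delta^2}$$
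for a constant $c'>0$. Where $0<h<h_0$, the same lemma gives
$$|g_h(y)|\le\frac{C_0L^2}{1+(\delta+V)^2}\le\frac{2C_0L^2(1+V^2)}{1+\delta^2}.$$
Define $\Omega_n(x)=E[(1+W^2)1\{s<x\}]$. Inserting both bounds in (10) yields constants $c_1,C_1>0$ such that, for all $\delta$,
$$(1+\delta^2)\operatorname{sgn}(\lambda)\Big(E\phi-\frac12\Big)\ge c_1\eta|\lambda|-C_1\Omega_n(h_0\eta|\lambda|).\tag{11}$$

*Step 3: part (a).* Choose $\rho_0\in(\rho_1,\rho_2)$. As $n\to\infty$, the value of $\lambda$ at $\rho_j$ tends to
$$\sqrt{\frac{\rho_j(1-\rho_0)}{\rho_0(1-\rho_j)}}-1\ne0.$$
Choose $L\ge1$ bounding both sequences in absolute value, and take $\eta=\eta_0$. Then $h_0\eta|\lambda|\le1/2$.

The variables $W^2$ are uniformly integrable, by the central limit theorem and $EW^2=1$. As $s\to1$ in probability, $\Omega_n(1/2)\to0$. For all large $n$, the right side of (11) is therefore at least a positive constant, at both $\rho_1$ and $\rho_2$.

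Finally, $t_0^2\ge n\rho_0$ implies, at $\rho=\rho_j$,
$$\delta^2\le\frac{18}{\rho_0(1-\rho_j)}\,\frac{\mu^2}{\sigma^2}.$$
This proves (2).

*Step 4: part (b).* Fix $n\ge9$ and take $L=t(\bar\rho)$. Let $f\in L^2$ be the density of $F$, and let $Q(x)=\sup_yP\{|\varepsilon_1-y|\le x\}$. By the Cauchy–Schwarz inequality,
$$Q(x)^2\le2x\sup_y\int_{y-x}^{y+x}f^2=o(x)\qquad(x\downarrow0).$$
If $s<x$, any two of the last $n_*$ innovations differ by at most $2\sqrt{n_*}\,x$. Also $W^2\le\sum_{i>6N}\varepsilon_i^2$. Conditioning on one innovation at a time and using $n_*\ge3$ gives
$$\Omega_n(x)\le(1+n_*)\,Q(2\sqrt{n_*}\,x)^{n_*-1}=o(x).$$
For small enough $\eta$, the right side of (11) is thus at least $c_1\eta|\lambda|/2$ for all $0<|\lambda|\le L$. This proves the assertion about signs. Taking $\rho_1<\rho_0<\rho_2=\bar\rho$ also gives (2) at this $n$, for some $c>0$.

*Step 5: sets.* Let $F$ have a density, and let the test (3) satisfy (2). It depends on $X$ only through $X/\|X\|$. The distribution of this direction depends only on $\theta=(j,\mu/\sigma)$. It has a density on the unit sphere, which is $L^1$-continuous in $\theta$.

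Up to two points, the sphere is partitioned by
$$C_l=\{x:\ l-1\le|\bar x|/\|x-\bar x\mathbf 1\|<l\},\qquad l=1,2,\dots$$
By (1) and the finite variance,
$$P_\theta(C_l)\le P\{|\mu|/\tau\le t_j|\bar\varepsilon|+l\|r\|\}=o(\sigma^2/\mu^2)\qquad(|\mu|/\sigma\to\infty).$$
Lemma A.1 with $v(\theta)=\frac c2(1+\mu^2/\sigma^2)^{-1}$ gives a set that satisfies (2) with $c/2$ in place of $c$. ∎

### Proof of Theorem 5.1

If the residual distributions differ, some event defined by the residuals has a larger probability under $H_2$ than under $H_1$. Neither probability depends on $\mu$, so there is a gap. Otherwise the hypotheses have the form (5) with $\tau=1$, and Lemma A.2 excludes a gap. This proves (a).

For (b), put $\Delta=p_2(r)-p_1(r)=E[u_2-u_1\mid r]$, so that $E\Delta=0$. If $\Delta=0$ almost surely, Lemma A.4 gives $\int(f_2-f_1)\,d\mu=0$ for every unbiased test. A distinguishing test would have $f_2>f_1$ everywhere, so none exists.

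Otherwise, the set $B=\{z:p_2(z)>p_1(z)\}$ has probability $p\in(0,1)$ under $\mathcal L(r)$. Let $U_j^+$ and $U_j^-$, $j=1,2$, be four independent variables, distributed as $u_j$ given $r\in B$ and given $r\notin B$, respectively. Define a bounded function of the residual vector $z$ and the sample mean $x$ by
$$\psi(z,x)=\frac{1_B(z)}p\,E\arctan\frac{x+U_1^-}h-\frac{1_{B^c}(z)}{1-p}\,E\arctan\frac{x+U_1^+}h.$$
Under $H_1$, both terms have expectation $E\arctan((\mu+U_1^++U_1^-)/h)$, so $E\psi=0$. Under $H_2$,
$$E\psi=E\arctan\frac{\mu+U_2^++U_1^-}h-E\arctan\frac{\mu+U_2^-+U_1^+}h.$$
The means of $U_2^++U_1^-$ and $U_2^-+U_1^+$ differ by $E[\Delta\mid r\in B]-E[\Delta\mid r\notin B]>0$. Apply Lemma A.5 with an independent fair sign $a$, taking for $U$ the first of these sums if $a=1$ and the second if $a=-1$. For a large fixed $h$, it gives $E\psi\ge c/(1+\mu^2)$ under $H_2$, with $c>0$.

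Construct $\tilde\psi$ in the same way with the hypotheses interchanged. For small $\eta>0$, the function $\phi=\frac12+\eta(\psi-\tilde\psi)$ is a test. For some $c'>0$, its expectation is at most $\frac12-c'/(1+\mu^2)$ under $H_1$ and at least $\frac12+c'/(1+\mu^2)$ under $H_2$.

If the $e_j$ have densities, Lemma A.1 replaces $\phi$ by a set, because bounded subsets of $\mathbb R^n$ have probability $o(\mu^{-2})$ as $|\mu|\to\infty$. ∎

### Proof of Theorem 5.2

Transform $X$ to $(KX,\hat\beta)$, where $\hat\beta=(Z'\Sigma_1^{-1}Z)^{-1}Z'\Sigma_1^{-1}X$. This linear bijection maps $Z\beta$ to $(0,\beta)$. It turns $\Sigma_1$ and $\Sigma_2$ into matrices of the form
$$\begin{pmatrix}S_1&0\\0&V_1\end{pmatrix},\qquad\begin{pmatrix}S_2&C\\C'&V_2\end{pmatrix},\qquad S_j=K\Sigma_jK'.$$

(a) The direction $KX/\|KX\|$ has a density on the unit sphere proportional to $(x'S_j^{-1}x)^{-(n-k)/2}$. This density is free of $(\beta,\tau)$ and determines $S_j$ up to a factor. If $S_1,S_2$ are not proportional, some set therefore leaves a gap, and it also achieves the two weaker grades. In that case (4) cannot hold.

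From now on let $S_1,S_2$ be proportional, and rescale $\Sigma_2$ so that $S_1=S_2$. The hypotheses then have the form (5), and Lemma A.2 excludes a gap. Condition (4) becomes $C=0$, with $c=1$ and $\Gamma=V_2-V_1$.

(b) Let $C=0$ and fix $\tau$. Mixing $H_1$ over $\beta\sim\mathcal N_k(0,\tau^2V_2)$ gives the same distribution as mixing $H_2$ over $\beta\sim\mathcal N_k(0,\tau^2V_1)$. An unbiased test therefore has expectation $\alpha$ for almost all $\beta$ under both hypotheses. By continuity, this holds for all $\beta$.

Let $C\ne0$. Choose a coordinate $\hat\beta_l$ and, up to sign, a coordinate $R$ of $KX$ such that, under $H_2$,
$$\operatorname{Cov}(R,\hat\beta_l)=2\gamma\operatorname{Var}R\qquad\text{with }\gamma>0.$$
The number $\gamma$ does not depend on $(\beta,\tau)$. Consider
$$A=\{R(\hat\beta_l-\gamma R)>0\}.$$
Under $H_j$ one has $\hat\beta_l-\gamma R=(-1)^j\gamma R+W_j$, where $W_j$ is a nondegenerate Gaussian variable independent of $R$. The sign of $R$ is fair and independent of $(|R|,W_j)$. Hence
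$$P(A)=\frac12+\frac{(-1)^j}2\,P\{|W_j|<\gamma|R|\}.$$
This is below $1/2$ throughout $H_1$ and above $1/2$ throughout $H_2$.

(c) By Lemma A.3, potential distinguishability fails exactly if (6) holds. Comparing covariance matrices, (6) implies $C=0$ and $V_2-V_1=\operatorname{Cov}(M)$, which is positive semidefinite. Conversely, if $C=0$ and $V_2-V_1$ is positive semidefinite, then (6) holds with $M\sim\mathcal N_k(0,V_2-V_1)$. ∎
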